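# A Duality Model of TCP with Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low's duality model identifies the equilibria of TCP/AQM with the solutions of a utility maximization problem. It assumes that every link on a route carries the full source rate and that loss probabilities add. Both assumptions fail when links drop packets, and we remove both. We consider fixed routes, links that drop all their flows with a common probability, and sources whose equilibrium rate is a positive, continuous, nonincreasing function $x(\pi)$ of the end-to-end loss probability $\pi$. Suppose $x(\pi)(1-\sqrt{1-\pi})^2$ is nondecreasing for every source. Then an equilibrium solves an explicit concave program if and only if the links satisfy complementary slackness, and on every topology there is exactly one such equilibrium of rates and drop probabilities. The condition is necessary: any source that violates it has two equilibria on some network of identical links and identical sources. For $\alpha$-fair sources the threshold is $\alpha=1/2$. Under the strict form of the condition, we also prove convergence of a class of rate control laws over bufferless DropTail links.

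## I. Introduction

A congestion control protocol couples two algorithms. Sources set their rates from a congestion signal, and links generate that signal from the traffic they see. Building on [11], [13], Low [12] showed that the equilibria of this loop solve a utility maximization problem and its dual exactly when the links satisfy complementary slackness.

The theorem rests on two modeling assumptions: the load on a link is the sum of the *sending* rates of its sources, and a source reacts to the *sum* of the link signals. When the signal is packet loss, both are approximations. A dropped packet never reaches the next link, and it is survival probabilities that multiply. Taking logarithms repairs the second assumption but not the first. Flows thin along their routes, so the equilibrium depends on the order of the links and is in general not a solution of Low's problem (Example 1). The usual bufferless model of DropTail is left out of [12] because its sending rates exceed capacity.

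In this paper we prove a duality theorem for the exact loss model and determine the sources for which it holds. The idea is to work with square roots of rates. In these coordinates a dropping link is the Euclidean projection onto a ball, and the equilibrium conditions become the vanishing of a sum of Fenchel gaps. The sum is convex under one condition on each source: the square root of its sending rate, minus the square root of its delivered rate, must not decrease as loss increases.

Under this condition we obtain the concave program, together with existence and uniqueness of the equilibrium (Section II). The link prices are unique with no rank assumption on the routing matrix. The condition holds for the Reno models of [12], with a window floor of half a packet in the case of Reno-1 (Section III). Without it, uniqueness fails on some network. For $\alpha$-fair sources with $\alpha<1/2$ it fails at arbitrarily small loss probabilities, although the lossless model always predicts unique rates (Section IV). Section V treats convergence.

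Later extensions of the duality model, to heterogeneous prices [16] and to multipath TCP [15], keep flow conservation. Utility maximization with non-conserved flows has been used to design algorithms for lossy wireless links [8] and for coded flows whose forwarding rates are controlled at each hop [7]. There the thinning is exogenous or is a decision variable, whereas here it is the congestion signal itself.

The closest work is on fixed-point models of TCP networks [1], [6]. In particular, Altman, Avrachenkov and Barakat [1] formulate the equilibrium as a complementarity problem and prove existence. For sources of constant rate, proportional thinning is studied in [4], and a uniqueness argument is given in [14]. We claim no novelty for existence or for constant rates. We know of no earlier concave program, or necessary and sufficient condition for uniqueness, for responsive sources with thinning on general topologies.

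Two of our tools are borrowed. Minimizing a sum of Fenchel gaps to solve a non-gradient problem goes back to Brezis and Ekeland [5]; see [9]. The energy argument of Section V is the scattering method of [2]. Passivity was applied to conserved flow control in [17].

## II. Duality model with drops

A network has a finite set $L$ of links with capacities $c_l>0$ and a finite set $S$ of sources. The route of source $s$ is a sequence of $n_s\ge1$ distinct links $l(s,1),\dots,l(s,n_s)$. Every link lies on some route, and $R$ is the 0–1 routing matrix. Link $l$ has a congestion measure, or price, $p_l\in[0,\infty)$, and $q_s=\sum_i p_{l(s,i)}$.

Fix $\theta\ge0$. Link $l$ admits a fraction $e^{-\theta p_l}$ of each arriving flow. If source $s$ sends at rate $x_s$, its rate after $i$ links and the load admitted by link $l$ are

$$x_{s,i}=x_s\exp\Big(-\theta\sum_{j\le i}p_{l(s,j)}\Big),\qquad y_l=\sum_{(s,i):\,l(s,i)=l}x_{s,i}.\tag{1}$$

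Thus $x_{s,0}=x_s$, and the delivered rate is $z_s=x_{s,n_s}$.

When $\theta=0$ we have $y=Rx$, the model of [12]. When $\theta=1$, link $l$ drops with probability $1-e^{-p_l}$, and the end-to-end loss probability is exactly $\pi_s=1-e^{-q_s}$. Every $\theta>0$ reduces to $\theta=1$ by rescaling prices.

As in [12], a protocol is a system

$$x_s(t+1)=F_s(x_s(t),q_s(t)),\qquad (p_l,v_l)(t+1)=(G_l,H_l)(y_l(t),p_l(t),v_l(t)),\tag{2}$$

where $v_l$ is an internal state of the link. We describe the fixed points of $F_s$ by a demand function $\phi_s$: the equation $x_s=F_s(x_s,q_s)$ holds exactly when $x_s=\phi_s(q_s)<\infty$.

Put $\tau=\theta/2$. On $Q_s=\{q\ge0:\phi_s(q)<\infty\}$ define

$$\mu_s(q)=\sqrt{\phi_s(q)}\,\frac{1+e^{-\tau q}}2,\qquad \nu_s(q)=\sqrt{\phi_s(q)}\,\frac{1-e^{-\tau q}}{\tau}.\tag{3}$$

Put also $\lambda(p)=(e^{\tau p}-1)/\tau$. At $\tau=0$ these mean their limits, $\nu_s(q)=q\sqrt{\phi_s(q)}$ and $\lambda(p)=p$.

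We use three conditions. The last keeps its name from [12].

**A1:** Each $\phi_s:[0,\infty)\to(0,\infty]$ is continuous, nonincreasing, and finite on $(0,\infty)$. If $\theta=0$, it is also strictly decreasing with limit $0$.

**A2:** Each $\nu_s$ is nondecreasing on $Q_s$.

**C3:** For all $l$, $y_l\le c_l$, with equality if $p_l>0$.

Call $(x,p)$ *consistent* if $x_s=\phi_s(q_s)<\infty$ for all $s$. Every equilibrium of (2) gives a consistent pair. A consistent pair that satisfies C3 is a *network equilibrium*.

Under A1, $\mu_s$ is continuous and strictly decreasing, so it maps $Q_s$ homeomorphically onto an interval $I_s$. Define the utility $V_s$ on $I_s$, up to a constant, and its conjugate by

$$V_s'(\mu_s(q))=\nu_s(q),\qquad V_s^*(d)=\sup_{m\in I_s}\big(V_s(m)-md\big).\tag{4}$$

The function $V_s$ depends only on the source algorithm and $\theta$. It is strictly increasing, since $\nu_s(q)>0$ for $q>0$. It is concave exactly when $\nu_s$ is nondecreasing. The function $V_s^*$ is convex and may take the value $+\infty$.

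Our program has a variable $m_s\in I_s$ for each source and a variable $r_{s,i}\in\mathbb R$ for each hop $1\le i\le n_s$. Define the linear expressions

$$d_s=\sum_{i=1}^{n_s}r_{s,i},\qquad u_{s,i}=m_s+\frac\tau2d_s-\tau\sum_{j\le i}r_{s,j}\quad(0\le i\le n_s).\tag{5}$$

Let $u^l$ and $r^l$ be the vectors of those $u_{s,i}$ and $r_{s,i}$ with $l(s,i)=l$. All norms are Euclidean. The program is

$$\begin{aligned}\max_{m,r}\quad&J(m,r):=\sum_s\big(V_s(m_s)-V_s^*(d_s)\big)-\sum_l\sqrt{c_l}\,\|r^l\|-\frac\tau2\|r\|^2\\ \text{subject to}\quad&\|u^l\|^2\le c_l\quad\text{for all }l.\end{aligned}\tag{6}$$

The *lift* of a consistent pair $(x,p)$ is the point

$$m_s=\mu_s(q_s),\qquad r_{s,i}=\lambda(p_{l(s,i)})\sqrt{x_{s,i}}.\tag{7}$$

***Theorem 1:*** Let $\theta\ge0$, and suppose A1 and A2 hold.

1. A network equilibrium exists, and (6) is a concave program with optimal value $0$.
2. The lift of a consistent pair, and so of any equilibrium of (2), solves (6) if and only if the pair satisfies C3.
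3. If $\theta>0$, then (6) has exactly one solution and there is exactly one network equilibrium. It is recovered from the solution by $x_s=u_{s,0}^2$ and $\lambda(p_l)=\|r^l\|/\sqrt{c_l}$.

**Proof.** *Existence.* By A1 we can choose $P>0$ with $\sum_s\phi_s(P)e^{-\theta P}<\min_lc_l$. Choose $K>e^{\theta P}\max_lc_l$. For $p\in[0,P]^L$, set $x_s=\min\{\phi_s(q_s),K\}$ and compute $y(p)$ from (1). The map that sends $p$ to the projection of $p+y(p)-c$ onto $[0,P]^L$ is continuous, so it has a fixed point by Brouwer's theorem.

If $p_l=P$ at this point, then $y_l\le\sum_s\phi_s(P)e^{-\theta P}<c_l$, and the map would lower $p_l$. Hence $p_l<P$ for all $l$, and the fixed-point equations are C3. At the first link $l$ of source $s$ we have $x_se^{-\theta P}\le y_l\le c_l$. So $x_s<K$, and the pair is consistent.

*The objective is a sum of gaps.* By A2, $J$ is concave, and the feasible set is convex because $u$ is linear in $(m,r)$. Since $\sum_i\sum_{j\le i}r_{s,i}r_{s,j}=(d_s^2+\sum_ir_{s,i}^2)/2$, definition (5) gives

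$$\sum_{i=1}^{n_s}r_{s,i}u_{s,i}=m_sd_s-\frac\tau2\sum_{i=1}^{n_s}r_{s,i}^2 .$$

Sum over $s$ and group the left side by links. This yields

$$-J=\sum_s\Big[V_s^*(d_s)-V_s(m_s)+m_sd_s\Big]+\sum_l\Big[\sqrt{c_l}\,\|r^l\|-\langle r^l,u^l\rangle\Big].\tag{8}$$

Each source bracket is nonnegative by (4). At a feasible point each link bracket is nonnegative by the Cauchy–Schwarz inequality. Thus $J\le0$ on the feasible set, with equality exactly when every bracket vanishes.

*The gaps at a lift.* Let $(m,r)$ be the lift of a consistent pair. We claim that

$$d_s=\nu_s(q_s),\qquad u_{s,i}=\sqrt{x_{s,i}}.\tag{9}$$

For $\tau=0$ this is immediate. For $\tau>0$, (1) and (7) give $\sqrt{x_{s,i-1}}-\sqrt{x_{s,i}}=\tau r_{s,i}$, and summing over $i$ gives the first identity. Then $u_{s,0}=\mu_s(q_s)+\tau\nu_s(q_s)/2=\sqrt{x_s}$. The second identity follows because $u_{s,i-1}-u_{s,i}=\tau r_{s,i}$.

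By (9), $d_s=V_s'(m_s)$. As $V_s$ is concave, $m_s$ attains the supremum defining $V_s^*(d_s)$, so every source bracket vanishes. Also $\|u^l\|^2=y_l>0$ and $r^l=\lambda(p_l)u^l$. The lift is therefore feasible if and only if $y\le c$, and the bracket of link $l$ equals

$$\lambda(p_l)\sqrt{y_l}\,\big(\sqrt{c_l}-\sqrt{y_l}\big).$$

Hence the lift is feasible with $J=0$ if and only if C3 holds. A network equilibrium exists, so the optimal value is $0$. This proves the first two claims.

*Uniqueness.* Let $\theta>0$. Because of the term $-\tau\|r\|^2/2$, all solutions of (6) have the same $r$. Fix a source $s$ and consider two cases.

If $r^l\ne0$ for some link $l$ on its route, the vanishing of the link bracket forces $u^l=\sqrt{c_l}\,r^l/\|r^l\|$. Then (5) determines $m_s$. Otherwise $d_s=0$, and the vanishing of the source bracket says that $m_s$ maximizes $V_s$. A strictly increasing function has at most one maximizer. So the solution is unique.

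Every network equilibrium lifts to this solution. By (9) and C3, it satisfies $x_s=u_{s,0}^2$ and $\|r^l\|=\lambda(p_l)\sqrt{c_l}$. Since $\lambda$ is injective, the network equilibrium is unique. ■

To compare with [12], let $U_s'$ be the inverse of the delivered-rate function $q\mapsto\phi_s(q)e^{-\theta q}$, extended by $0$ above its range. For $\theta=0$ this is Low's utility. His primal and dual problems are

$$\max_{z\ge0,\;Rz\le c}\ \sum_sU_s(z_s),\qquad\min_{p\ge0}\ \mathcal D(p):=\sum_s\sup_{z>0}\big(U_s(z)-zq_s\big)+\sum_lp_lc_l.\tag{10}$$

At $\theta=0$ we have $u_{s,i}=m_s$ and $V_s(m)=U_s(m^2)/2$, and (6) separates. The part in $m$ is the primal problem in (10), written in the variables $m_s=\sqrt{z_s}$. The part in $r$ is its Fenchel dual. So for sources that satisfy A1 and A2, Low's theorem is the case $\theta=0$ of Theorem 1. For $\theta>0$, the primal and dual variables are coupled through (5).

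Low's theorem does not need A2, and Section IV shows that ours does for every $\theta>0$. What remains true without A2 is the following estimate, which gives exact optimality at $\theta=0$.

***Theorem 2:*** Suppose A1 holds, and let $(x,p)$ be a network equilibrium. Then $Rz\le c$ and

$$0\le\mathcal D(p)-\sum_sU_s(z_s)\le\frac\theta2\sum_sx_sq_s^2 .$$

**Proof.** Since $z_s\le x_{s,i}$, we have $Rz\le y\le c$. Each $U_s$ is concave with $U_s'(z_s)=q_s$, so $z_s$ attains the supremum in (10). By C3, the gap equals

$$\sum_lp_ly_l-\sum_sq_sz_s=\sum_s\sum_ip_{l(s,i)}\,(x_{s,i}-z_s)\ \ge0 .$$

The inner sum is a lower Riemann sum for $x_s\int_0^{q_s}(e^{-\theta t}-e^{-\theta q_s})\,dt$. The integrand is at most $\theta(q_s-t)$, which gives the bound. ■

**Example 1: The order of links matters**

Let $\theta>0$ and take two links of equal capacity. Source $A$ crosses link 1 and then link 2, source $B$ uses only link 1, and source $C$ uses only link 2. All three have the same strictly decreasing demand, with $\phi(0)=\infty$. In a network equilibrium both prices are then positive and $y_1=y_2$. If $p_1=p_2=p$, we would have

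$$y_1=e^{-\theta p}(x_A+x_B)>e^{-\theta p}(e^{-\theta p}x_A+x_B)=y_2 .$$

So $p_1\ne p_2$, and $B$ and $C$ differ in both sending and delivered rate. The primal problem in (10) is symmetric in $B$ and $C$. No strictly concave utility determined by the source algorithm can therefore make it describe this equilibrium. ■

## III. Reno/AQM with drops

In this section $\theta=1$. As in [12], the round trip time $D_s$ is constant and $w_s=x_sD_s$ is the window.

### A. Link algorithms

A bufferless DropTail link [10] with arrival rate $a_l=e^{p_l}y_l$ drops with probability $[1-c_l/a_l]^+$. Equivalently, $y_l=\min\{a_l,c_l\}$, which is exactly C3. This model, excluded in [12], is therefore covered.

For RED and REM the argument of [12, Theorem 3] applies to the admitted load. The backlog obeys $b_l(t+1)=[b_l(t)+y_l(t)-c_l]^+$. In equilibrium, then, $y_l\le c_l$, and $y_l<c_l$ implies $b_l=0$. RED drops nothing when its average backlog is zero. REM [3] drops only when its price is positive, and the price is then stationary only if $\alpha_lb_l+y_l=c_l$, which is impossible when $y_l<c_l$ and $b_l=0$. So both satisfy C3.

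### B. Utility functions

Write the equilibrium rate as $x(\pi)$, a function of the loss probability. Condition A2 says that

$$\sqrt x-\sqrt z=\sqrt{x(\pi)}\,\big(1-\sqrt{1-\pi}\big)\quad\text{is nondecreasing in }\pi.\tag{11}$$

For differentiable $x$, let $\gamma=-\,d\log x/d\log\pi$. Logarithmic differentiation turns (11) into

$$\gamma(\pi)\le1+\frac1{\sqrt{1-\pi}}\qquad(0<\pi<1).\tag{12}$$

In particular, $\gamma\le2$ suffices. Table I applies this test. The three Reno relations are those of [12, Section III-B].

| Source | Equilibrium relation | $\gamma$ | Inequality (12) holds |
|---|---|---|---|
| Constant rate | $x$ fixed | $0$ | always |
| $\alpha$-fair | $\pi=(\kappa/x)^\alpha$ | $1/\alpha$ | for all $\pi$ iff $\alpha\ge1/2$ |
| Simplified Reno | $\pi=3/(2w^2)$ | $1/2$ | always |
| Reno-2 | $\pi=3/(w(2w+3))$ | $(2w+3)/(4w+3)$ | always |
| Reno-1 | $\pi=3/(2w^2+3)$ | $1/(2(1-\pi))$ | iff $\pi\le\sqrt3/2$ |

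TABLE I. Condition A2 for common source models.

For Reno-1, put $\sigma=\sqrt{1-\pi}$. Then (12) reads $2\sigma(1+\sigma)\ge1$, which is $\pi\le\sqrt3/2$. Its window exceeds $1/2$ only when $\pi<6/7<\sqrt3/2$. Hence Reno-1 satisfies A2 once its window is bounded below by half a packet. Theorem 1 now gives the following.

***Corollary 3:*** Consider any network whose links drop packets by bufferless DropTail, RED or REM. Let each source be constant-rate, $\alpha$-fair with $\alpha\ge1/2$, simplified Reno, Reno-2, or Reno-1 with a window floor of at least half a packet. Then there is exactly one network equilibrium. Every equilibrium of the protocol has these rates and drop probabilities, and its lift solves (6).

**Remarks:**

1. Along the demand curve, $md=x\pi$ and $\sqrt x=m+d/4$, where $m=\mu(q)$ and $d=\nu(q)$. So a proportionally fair source, with $x\pi=\kappa$, has $V(m)=\kappa\log m$. For simplified Reno, $V'(m)$ is the positive root $d$ of $md(m+d/4)^2=3/(2D^2)$.
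2. In the lossless model, prices need not be unique when $R$ lacks full row rank. For instance, two equal links in series may split their total price arbitrarily. Theorem 1 removes this ambiguity: with drops, the first link takes all of it.

## IV. Necessity of the source condition

We now show that A2 cannot be weakened. No differentiability is assumed.

***Theorem 4:*** Let $\theta>0$, and let $\phi$ satisfy A1. Suppose the function $\nu$ of (3) fails to be nondecreasing on an open interval $Q\subseteq(0,\infty)$. Then there is a network, with equal link capacities and with demand $\phi$ at every source, that has two network equilibria with different rate vectors. In both, every $q_s$ lies in $Q$.

**Proof.** Rescale so that $\theta=1$.

*Step 1: three numbers.* For $0<g<q'<q$ put

$$A=1-e^{-g}-e^{-q'}(q-q'+g),\qquad B=g-e^{g-q'}+e^{-q},\qquad\Theta=\phi(q')A-\phi(q)B.$$

We find such numbers with $q,q'\in Q$, $\phi(q')>\phi(q)$ and $\Theta>0$.

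By hypothesis there are $\eta>0$ and an interval $[q',q]\subset Q$ with

$$\log\nu(q')-\log\nu(q)\ge\eta\,(q-q')/2 .$$

One of its two halves satisfies the same inequality. Repeated bisection gives such intervals shrinking to a point $q_0\in Q$. Write $\delta=q-q'\to0$ and $\epsilon=1/(e^{q_0/2}-1)$. The derivative of $2\log(1-e^{-q/2})$ at $q_0$ is $\epsilon$, so (3) gives

$$\log\phi(q')-\log\phi(q)\ge(\epsilon+\eta+o(1))\,\delta .$$

For small $\delta$, therefore, $\phi(q')/\phi(q)\ge1+(\epsilon+\eta/2)\delta$.

Take $g=\epsilon\delta$. Since $e^{-q'}\to\epsilon^2/(1+\epsilon)^2$, Taylor expansion gives

$$A=\Big(\frac{\epsilon}{1+\epsilon}+o(1)\Big)\delta,$$

$$A-B=-\frac{g^2}2+e^{-q'}\,\frac{g^2-\delta^2}2+O(\delta^3)=-\Big(\frac{\epsilon^2}{1+\epsilon}+o(1)\Big)\delta^2 .$$

For small $\delta$ we have $A>0$ and $g<q'$, and

$$\frac{\Theta}{\phi(q)}\ge(A-B)+\Big(\epsilon+\frac\eta2\Big)\delta A=\Big(\frac{\epsilon\eta}{2(1+\epsilon)}+o(1)\Big)\delta^2>0 .$$

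All the required inequalities are strict, so by continuity we may take $g,q',q$ rational. Fix them, and write $x=\phi(q)$ and $x'=\phi(q')$.

*Step 2: the network.* Choose $a>0$ with $g=ja$, $q'=k'a$ and $q=ka$ for integers $j<k'<k$. Such $a$ can be arbitrarily small. Form the word

$$\omega=(-)^j\,(-\,+)^{k'-j}\,(+)^{k-k'+j}.$$

It has $k$ plus signs, $k'$ minus signs, and length $N=k+k'$.

The network is a ring of $N$ hops with two parallel links, $(h,+)$ and $(h,-)$, at each hop $h\in\mathbb Z_N$. For each $h$ there are two sources. The first has route $(h+i,\omega_i)$, $i=1,\dots,N$, and the second has route $(h+i,-\omega_i)$, $i=1,\dots,N$.

Give price $a$ to every plus link and price $0$ to every minus link. Sources of the first kind then see $q$ and send $x$. Sources of the second kind see $q'$ and send $x'$. Let $x_i$ and $x_i'$ be their respective rates after $i$ links.

For each position $i$, each link is the $i$th link of exactly one source. So all plus links have one load $Y_+$, all minus links have one load $Y_-$, and

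$$Y_+-Y_-=\sum_{i=1}^N\omega_i\,(x_i-x_i').$$

The three blocks of $\omega$ contribute, in order,

$$x'\sum_{i=1}^je^{-ia}-jx,\qquad-x\big(1-e^{g-q'}\big),\qquad xe^{g-q'}\sum_{i=1}^{k-k'+j}e^{-ia}-(k-k'+j)\,x'e^{-q'} .$$

In the middle block, the terms in $x'$ cancel within each pair and the terms in $x$ telescope. Multiply by $a$ and let $a\to0$. The three contributions tend to

$$x'(1-e^{-g})-xg,\qquad0,\qquad x(e^{g-q'}-e^{-q})-x'e^{-q'}(q-q'+g).$$

Their sum is $\Theta>0$. Hence $Y_+>Y_-$ for small $a$.

*Step 3: two equilibria.* Fix such an $a$ and give every link capacity $Y_+$. The plus links are full, and the minus links have spare capacity and zero price, so C3 holds. Exchanging plus and minus is a symmetry of the network. It yields a second network equilibrium, in which the two kinds of source exchange the distinct rates $x$ and $x'$. ■

If A2 fails, it fails on $(0,\infty)$, because $\nu(0)=0$ whenever $\phi(0)$ is finite. Theorems 1 and 4 therefore combine into an exact criterion.

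***Corollary 5:*** Let $\theta>0$, and let $\Phi$ be a family of demands satisfying A1. The following are equivalent.

1. Every member of $\Phi$ satisfies A2.
2. Every network with demands in $\Phi$ has unique equilibrium rates.
3. For every such network, (6) is a concave program whose unique solution is the lift of its unique network equilibrium.

For $\alpha$-fair sources with $\alpha<1/2$, inequality (12) fails whenever $\pi<1-\alpha^2/(1-\alpha)^2$. The interval $Q$ may thus be taken arbitrarily close to $0$, and multiple equilibria occur at arbitrarily small end-to-end loss. The routes in the construction may be long, and we make no claim about a fixed bound on their length.

**Example 2: Two equilibria on ten links**

Take $x(\pi)=2^{18}(1-\pi)^2$ and the ring of Step 2 with $\omega=(-,-,+,+,+)$. Let plus links admit a quarter of their arrivals and minus links admit everything.

Sources of the first kind send $64$, and their rates along the route are $64,64,16,4,1$. Sources of the second kind send $1024$, and their rates are $256,64,64,64,64$. Then $Y_+=256+64+16+4+1=341$ and $Y_-=5\cdot64=320$. With all capacities equal to $341$, this point and its mirror image are both DropTail equilibria. Every source's rate differs by a factor of 16 between them. ■

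## V. Convergence under DropTail

The square root coordinates also give a Lyapunov function. We take $\theta=1$ and work in continuous time with bufferless DropTail links.

Let $T_{s,i}\ge0$, $0\le i\le n_s$, be the constant delay after the $i$th link of source $s$. The source counts as position $0$, and $T_{s,n_s}$ includes the return path. For $l=l(s,i)$,

$$x_{s,i}(t)=x_{s,i-1}(t-T_{s,i-1})\,\min\{1,\,c_l/a_l(t)\},\tag{13}$$

where $a_l(t)$ is the total arrival rate at $l$. Acknowledgments return at rate $z_s(t)=x_{s,n_s}(t-T_{s,n_s})$. The sources obey

$$\dot x_s=k_s(x_s)\Big(f_s(x_s)-1+\frac{z_s(t)}{x_s(t)}\Big).\tag{14}$$

We assume the following.

**A3:** For some $\underline x_s>0$, the function $f_s:[\underline x_s,\infty)\to(0,1]$ is continuously differentiable with $f_s(\underline x_s)=1$. The gain $k_s$ is continuous and positive on the same interval. The function $\sqrt x\,(1-\sqrt{1-f_s(x)})$ is strictly decreasing.

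This is the strict form of (11). It forces $f_s$ to decrease strictly to $0$. The demand $\phi_s(q)=f_s^{-1}(1-e^{-q})$, with $\phi_s(0)=\infty$, then satisfies A1 and A2. Let $(x^*,p^*)$ be the unique network equilibrium.

A *solution* consists of locally absolutely continuous rates $x_s(t)\ge\underline x_s$ and nonnegative measurable $x_{s,i}(t)$ that satisfy (13)–(14) for almost all $t\ge0$. Their histories before time $0$ are bounded.

***Theorem 6:*** Suppose A3 holds. For any network and any delays, every solution with $x_s(0)>\underline x_s$ for all $s$ satisfies $x(t)\to x^*$.

**Proof.** Put $Z_s(x)=x(1-f_s(x))$ and $h_s=\sqrt{Z_s}$. Then $Z_s$ increases strictly from $0$ to $\infty$, $z_s^*=Z_s(x_s^*)>0$, and

$$\dot x_s=\frac{k_s(x_s)}{x_s}\big(z_s-Z_s(x_s)\big).$$

Links emit at most their capacity, so $z_s$ is essentially bounded. Hence $x_s$ is bounded and Lipschitz in $t$. On its range, $\dot x_s\ge-C(x_s-\underline x_s)$ for some constant $C$, so $x_s(t)>\underline x_s$ for all $t$.

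*Links.* Let $e_{s,i}(t)=\sqrt{x_{s,i}(t)}-\sqrt{x_{s,i}^*}$. By (13), the vector of square roots of the departure rates of link $l$ is the projection of the corresponding vector of arrivals onto the ball of radius $\sqrt{c_l}$. The same holds at the equilibrium, by C3. Projection is nonexpansive, so summing over links gives

$$\sum_s\sum_{i=1}^{n_s}e_{s,i}(t)^2\le\sum_s\sum_{i=1}^{n_s}e_{s,i-1}(t-T_{s,i-1})^2 .$$

Therefore $W(t)=\sum_s\sum_{i=0}^{n_s}\int_{t-T_{s,i}}^te_{s,i}(t')^2\,dt'$ satisfies, almost everywhere,

$$\dot W\le\sum_s\Big[\big(\sqrt{x_s}-\sqrt{x_s^*}\big)^2-\big(\sqrt{z_s}-\sqrt{z_s^*}\big)^2\Big].\tag{15}$$

*Sources.* Define

$$E_s(x)=\int_{x_s^*}^x\frac{v}{k_s(v)}\Big(1-\frac{h_s(x_s^*)}{h_s(v)}\Big)dv .$$

It is nonnegative because $h_s$ is increasing. Write $\zeta=\sqrt{z_s}$, $h=h_s(x_s)$ and $\zeta^*=h_s(x_s^*)$. Along the solution,

$$\dot E_s=\Big(1-\frac{\zeta^*}h\Big)(\zeta^2-h^2)=(\zeta-\zeta^*)^2-(h-\zeta^*)^2-\frac{\zeta^*}h(\zeta-h)^2 .\tag{16}$$

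Adding (15) and (16) gives

$$\frac d{dt}\Big(W+\sum_sE_s\Big)\le-\sum_s\Omega_s(x_s),\qquad\Omega_s(x):=\big(h_s(x)-h_s(x_s^*)\big)^2-\big(\sqrt x-\sqrt{x_s^*}\big)^2 .$$

By A3, $h_s(x)-\sqrt x$ is strictly increasing. So $\Omega_s$ is continuous on $[\underline x_s,\infty)$ and positive except at $x_s^*$. The function $\Omega_s(x_s(t))$ is thus nonnegative, integrable and uniformly continuous, and it tends to $0$ by Barbalat's lemma. Since $x_s(t)$ stays in a compact interval, it tends to $x_s^*$. ■

**Remarks:**

1. If all delays are positive, solutions exist by the method of steps. If all are zero, Theorem 1 with constant demands shows that $x$ determines $z$. The projection inequality then gives $\|\sqrt z-\sqrt{z'}\|\le\|\sqrt x-\sqrt{x'}\|$, so (14) is an ordinary differential equation with continuous right side.
2. With zero delays, $1-z_s/x_s$ is the loss probability. The continuous-time Reno-2 model of [12] is then (14) with $k_s=x/D_s+2x^2/3$, and simplified Reno is (14) with $k_s=2x^2/3$. In both cases $f_s=1/(D_s^2k_s)$, and A3 holds by Table I.
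3. With positive delays, (14) compares acknowledgments with the *current* sending rate, whereas Reno in effect compares them with the rate one round trip earlier. Theorem 6 then concerns the law (14), not Reno itself.

## VI. Conclusions

We have extended the duality model to networks in which dropped packets leave the flow. For positive, continuous, nonincreasing demands, one condition on each source, (11), decides the outcome. If it holds, every network has a unique equilibrium, which solves the concave program (6). If it fails, some network of identical links and identical sources has two equilibria. Concavity of the utility, which suffices for the optimization interpretation in the lossless model, is therefore not enough once packets are dropped.

We have assumed constant round trip times, single-path routes, no loss of acknowledgments, and a common $\theta$ at all links. The last assumption excludes networks in which some bottlenecks drop packets and others only mark them. It would be useful to treat such networks, and to find the exact uniqueness threshold for routes of bounded length.
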